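# A Short Proof of Threshold Equilibrium in the Stage Game of Competitive Relay Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two forwarders compete for relays that arrive one at a time. Each sees the relay's location and only its own reward. Rewards take finitely many values and are independent given the location, and each forwarder wins a contention with positive probability. Naveen, Altman and Kumar proved that the resulting Bayesian stage game has a pure Nash equilibrium in threshold strategies. We reprove this by maximizing one function over a finite set, with no induction and no fixed point argument. We also show that the full dynamic game need not have a deterministic stationary equilibrium, but has a stationary threshold equilibrium if the forwarders may randomize at the threshold.

## I. Introduction

This paper concerns a stopping game of Naveen, Altman and Kumar [1], in which two nodes must each acquire one of a sequence of briefly available resources. Their main result for privately observed rewards, [1, Theorem 4], says that the Bayesian game played at each arrival has a pure Nash equilibrium (NE) in threshold strategies. We give a simpler proof of that theorem.

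***The Relay Selection Context:*** In a sleep-wake cycling network, a node holding a packet can use the relay that has just woken up or wait for a better one. A competitor makes waiting more expensive. A mediocre relay may therefore be worth taking if the competitor is going to stay, but not if it is about to leave. Each reward thus has a *tolerance*: it is worth stopping for exactly when the competitor's stopping probability is below a certain level. Our proof maximizes the expected tolerance collected by the forwarders that stop, minus the probability that both stop.

***Outline and Our Contributions:*** Section II gives the model and Section III discusses earlier work. The results below assume finite, conditionally independent rewards, and that neither forwarder wins every contention.

- In Section IV we prove [1, Theorem 4] directly from the definitions (Theorem 1). An example shows that the original statement also needs the assumption on contentions.
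- In Section V we turn to the dynamic game, for which the abstract of [1] announces a threshold equilibrium. With the deterministic policies used there, one need not exist (Example 1). With randomization at the threshold, one always exists (Theorem 2).

The proof of Theorem 1 is complete in Section IV. The appendices serve only Section V.

## II. System Model

Relays arrive at the points of a Poisson process of rate $1/\tau$. Each has a location $L$ in a finite set $\mathcal L$ and offers a reward $R_\rho$ to forwarder $\mathscr F_\rho$, $\rho=1,2$. Rewards lie in a finite set $\mathcal R\subset[-\infty,\infty)$, and each $R_\rho$ is finite with positive probability. The triples $(L,R_1,R_2)$ are i.i.d. across relays and independent of the arrival times. Given $L$, the two rewards are independent.

***Actions and Consequences:*** At an arrival, $\mathscr F_\rho$ observes $(R_\rho,L)$ and either stops ($\mathsf s$) or continues ($\mathsf c$). A forwarder that stops alone gets the relay. If both stop, $\mathscr F_\rho$ gets it with probability $\nu_\rho$, where $\nu_1+\nu_2=1$. Whoever gets the relay leaves, and the other goes on, knowing that it is alone. A relay that nobody takes is lost.

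***Problem Formulation:*** The cost to $\mathscr F_\rho$ is its delay minus $\eta_\rho$ times the reward it obtains, where $\eta_\rho>0$. A (stationary) *policy* assigns a stopping probability to each observation. A *Nash equilibrium policy pair* (NEPP) is a pair in which neither forwarder can lower its expected cost, from any initial observation, by changing its policy.

Two expected costs, both measured from just after a relay has passed, summarize the future:

- $D^{(\rho)}$ is the optimal cost of $\mathscr F_\rho$ when it is alone.
- $C^{(\rho)}$ is its cost under a given policy pair when both forwarders remain.

We allow $C^{(\rho)}=\infty$ and set $0\cdot\infty=0$. The index $\rho$ is dropped when only one forwarder is under discussion.

## III. Related Work

***The Original Proof:*** The argument in [1] has four parts.

1. Best responses are shown to be thresholds (Lemma 4).
2. A case analysis shows that they reverse the order of thresholds (Lemma 5, Appendix F).
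3. Thresholds are repeatedly discarded until the best response maps become bijections.
4. The survivors are paired by an argument by contradiction.

We know of no other published proof. Our numbering and comparisons refer to the arXiv version of [1]; we have not checked the proof in the journal version.

***Monotone Methods:*** The last two parts can be shortened in a standard way. The composition of two order-reversing maps preserves order, so Tarski's theorem [2] applies; see Topkis [3] and Vives [4]. That route still compares best responses to different strategies and then finds a fixed point. Ours treats each reward separately and takes one maximum. It shares with [1] the observation that the advantage of stopping is affine in the opponent's stopping probability. For intermediate rewards, our tolerance is essentially the indifference probability computed for the completely observable game in [1, Lemma 8].

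***Potential Games:*** Finding a pure equilibrium by maximizing a single function is the method of Rosenthal [5] and of Monderer and Shapley [6]. Voorneveld [7] studied functions that reproduce only the best responses. Closest to ours is the construction of Dubey, Haimanko and Zapechelnyuk [8] for games of strategic substitutes, which also combines one-player terms with a bilinear interaction. Our contribution is to observe that the relay game has such a function, in a form that can be checked by inspection.

***Stopping Games:*** Lemma 1 below is the classical asset selling calculation [9], and Theorem 2 follows the fixed point method of Nash [10] and Fink [11]. Nonexistence of pure Markov equilibria is known in continuous-time wars of attrition [12]. Example 1 exhibits the same phenomenon in the present model.

## IV. Bayesian Stage Game

### A. Strategy Vectors and Costs

Fix a location $\ell$. Let $p_\rho$ be the law of $R_\rho$ given $L=\ell$. We identify a *strategy vector* with the set of rewards at which it stops, writing $S\subseteq\mathcal R$ for $\mathscr F_1$ and $T\subseteq\mathcal R$ for $\mathscr F_2$. It is a *threshold vector* if, along with any reward, it contains all larger ones.

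Suppose a forwarder sees reward $r$ and its opponent stops with probability $y$. Its costs of stopping and continuing are

$$
\begin{aligned}
C_{\mathsf s}(r,y)&=(1-y)(-\eta r)+y\big(\nu(-\eta r)+(1-\nu)D\big),\\
C_{\mathsf c}(y)&=(1-y)\,C+y\,D .
\end{aligned}\tag{1}
$$

**Definition 1** ([1, Definitions 6 and 7]). The *best response* of $\mathscr F_1$ to $T$ is

$$
BR_1(T)=\big\{r\in\mathcal R:\ C^{(1)}_{\mathsf s}(r,p_2(T))\le C^{(1)}_{\mathsf c}(p_2(T))\big\},
$$

and $BR_2(S)$ is defined symmetrically. The pair $(S,T)$ is a *NE vector* if $S=BR_1(T)$ and $T=BR_2(S)$.

This definition requires stopping at ties, and it applies also to rewards of probability zero.

### B. Existence of a NE Vector

**Theorem 1** ([1, Theorem 4]). *Let $0<\nu_1<1$. For $\rho=1,2$, let $D^{(\rho)}$ be finite and $D^{(\rho)}\le C^{(\rho)}\le\infty$. Then for every $\ell\in\mathcal L$ the stage game has a NE vector, and both its components are threshold vectors.*

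*Proof:* Fix a forwarder $\mathscr F_\rho$ and a reward $r$. The advantage of stopping,

$$
C_{\mathsf c}(y)-C_{\mathsf s}(r,y)=(1-y)(C+\eta r)+y\,\nu\,(D+\eta r),
$$

is affine in $y$. If it is nonnegative at $y=1$, then it is nonnegative at $y=0$, because $\nu>0$ and $D\le C$. So the values of $y$ with $C_{\mathsf s}\le C_{\mathsf c}$ form an initial segment of $[0,1]$, possibly empty. (This also holds for infinite costs. If $C=\infty$, every $y<1$ qualifies. If $C<\infty$ and $r=-\infty$, none does.)

The opponent has only finitely many possible stopping probabilities $y$. We can therefore pick a real *tolerance* $\gamma_\rho(r)$, equal to none of them, such that for each of them

$$
C^{(\rho)}_{\mathsf s}(r,y)\le C^{(\rho)}_{\mathsf c}(y)\iff y<\gamma_\rho(r). \tag{2}
$$

Now choose $S,T\subseteq\mathcal R$ to maximize

$$
W(S,T)=\sum_{r\in S}p_1(r)\gamma_1(r)+\sum_{r\in T}p_2(r)\gamma_2(r)-p_1(S)\,p_2(T). \tag{3}
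$$

The part of $W$ that depends on $S$ is

$$
\sum_{r\in S}p_1(r)\big(\gamma_1(r)-p_2(T)\big).
$$

By maximality, a reward with $p_1(r)>0$ lies in $S$ exactly when $\gamma_1(r)>p_2(T)$. By (2), $S$ therefore agrees with $BR_1(T)$ except on rewards of probability zero. The same holds for $T$ and $BR_2(S)$. Correcting $S$ and $T$ on those rewards changes neither stopping probability, and hence neither best response. The corrected pair is a NE vector.

Finally, $C_{\mathsf s}$ is nonincreasing in $r$ and $C_{\mathsf c}$ does not involve $r$, so every best response is a threshold vector. ∎

*Discussion:* The proof in [1] also produces two extreme equilibria, which are used in its numerical study. These are easily recovered. By (2), each $BR_\rho$ reverses inclusion, which is [1, Lemma 5]. As in [3], the iterates of $BR_1\circ BR_2$ from $\emptyset$ and from $\mathcal R$ are then monotone. They end at the smallest and the largest equilibrium set of $\mathscr F_1$, respectively.

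*Remark 1 (dependent rewards):* Independence is needed only for the threshold form. For dependent rewards, discard those of probability zero and replace the last term of (3) by $\mathbb P(R_1\in S,R_2\in T\mid L=\ell)$. The coefficient of $p_1(r)$ becomes $\gamma_1(r)-\mathbb P(R_2\in T\mid R_1=r,L=\ell)$. The same proof then gives a pure Bayesian equilibrium.

*Remark 2 (the cases $\nu_1\in\{0,1\}$):* If $\nu_\rho=0$, then $\mathscr F_\rho$ has the same best response for all $y<1$ and is indifferent at $y=1$. If it may keep that response at $y=1$, our proof applies unchanged and gives a pure threshold equilibrium in the usual sense.

With the tie rule of Definition 1, however, the conclusion can fail. Take $\nu_1=0$, $\tau=\eta_1=\eta_2=1$, and two equally likely locations with reward pairs $(2,2)$ and $(-1,-1)$. Let $\mathscr F_1$ stop exactly at reward $2$. Let $\mathscr F_2$ wait until it is alone and then do the same. Then $D^{(1)}=D^{(2)}=C^{(1)}=0$ and $C^{(2)}=2$. At the second location, the best response of $\mathscr F_1$ copies its opponent's action, while that of $\mathscr F_2$ takes the opposite action. No NE vector exists, so $0<\nu_1<1$ is implicit in [1, Theorem 4].

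## V. From NE Vectors to NEPPs

The inequality $D^{(\rho)}\le C^{(\rho)}$ is a standing hypothesis of [1, Theorem 4]. In fact it holds for every policy pair.

**Lemma 1.** *The equation $\mathbb E[(R_\rho-\alpha^{(\rho)})^+]=\tau/\eta_\rho$ has a unique real solution. For a lone forwarder it is optimal to stop exactly when $r\ge\alpha^{(\rho)}$. For every policy pair, $D^{(\rho)}=-\eta_\rho\alpha^{(\rho)}\le C^{(\rho)}$.*

*Proof:* See Appendix A. ∎

To form an NEPP, the NE vectors must reproduce the costs $C^{(\rho)}$ from which they were computed. The construction in [1, Section VI-D] supposes that such costs have been found. The next example shows that they need not exist.

**Example 1 (no deterministic NEPP).** Take one location, $\tau=5$, $\eta_1=\eta_2=1$ and $\nu_1=\frac12$. Let $R_1$ be $-1$ or $10$ with equal probabilities. Let $R_2$ be $-\infty$, $-1$ or $20$ with probabilities $\frac12,\frac14,\frac14$. Lemma 1 gives $D^{(1)}=D^{(2)}=0$.

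Suppose a deterministic pair admits no profitable deterministic deviation. Then each forwarder acts optimally when alone. If $S$ and $T$ are the stopping sets used while both are present, conditioning on the next relay gives

$$
C^{(1)}=\frac{5-\big(1-\tfrac12p_2(T)\big)\sum_{r\in S}p_1(r)\,r}{1-(1-p_1(S))(1-p_2(T))},
$$

and symmetrically for $C^{(2)}$. A zero denominator means infinite cost. Each set must minimize its owner's $C^{(\rho)}$, since $C^{(\rho)}$ is $\tau$ plus an average of that owner's costs over initial observations.

In particular, $\mathscr F_2$ rejects $-\infty$. Each forwarder also accepts its positive reward: doing so strictly lowers the numerator, which is always nonnegative, and does not lower the denominator. Only the decisions at $-1$ remain, and the pairs $(C^{(1)},C^{(2)})$ are as follows.

| | $\mathscr F_2$ rejects $-1$ | $\mathscr F_2$ accepts $-1$ |
|---|---|---|
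| $\mathscr F_1$ rejects $-1$ | $(1,\ 2)$ | $(5/3,\ 23/12)$ |
| $\mathscr F_1$ accepts $-1$ | $(17/16,\ 5/2)$ | $(13/8,\ 21/8)$ |

Every clockwise move strictly benefits the forwarder that makes it, a contradiction.

Thus Theorem 1 does not extend to deterministic NEPPs. Randomizing at one reward per location removes the obstacle.

**Theorem 2.** *In the model of Section II with $0<\nu_1<1$, there is an NEPP of the following form. A lone forwarder follows Lemma 1. While both are present, $\mathscr F_\rho$ has a threshold $\theta_\rho(\ell)$ at each location. It stops if $r>\theta_\rho(\ell)$, continues if $r<\theta_\rho(\ell)$, and may randomize if $r=\theta_\rho(\ell)$.*

*Proof:* See Appendix B. ∎

*Discussion:* The choice $L=(R_1,R_2)$ makes both rewards public and satisfies conditional independence trivially. For $0<\nu_1<1$, Theorem 2 therefore also gives a possibly randomized NEPP in the completely observable model, where existence is left open in [1, Section V-C].

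## VI. Conclusion

Once each reward is replaced by its tolerance, the two forwarders' best responses maximize the same function (3). The threshold equilibrium theorem of [1] follows because a function on a finite set has a maximum. For the dynamic game under the same assumptions, stationary threshold equilibria exist but may require randomization at the threshold.

## References

[1] K. P. Naveen, E. Altman and A. Kumar, "Competitive selection of ephemeral relays in wireless networks," arXiv:1506.06215, 2015. Journal version: *IEEE J. Sel. Areas Commun.*, vol. 35, no. 3, pp. 586–600, 2017.

[2] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific J. Math.*, vol. 5, 1955.

[3] D. M. Topkis, "Equilibrium points in nonzero-sum n-person submodular games," *SIAM J. Control Optim.*, vol. 17, 1979.

[4] X. Vives, "Nash equilibrium with strategic complementarities," *J. Math. Econom.*, vol. 19, 1990.

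[5] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, vol. 2, 1973.

[6] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[7] M. Voorneveld, "Best-response potential games," *Econ. Lett.*, vol. 66, 2000.

[8] P. Dubey, O. Haimanko and A. Zapechelnyuk, "Strategic complements and substitutes, and potential games," *Games Econ. Behav.*, vol. 54, 2006.

[9] Y. S. Chow, H. Robbins and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

[10] J. Nash, "Non-cooperative games," *Ann. of Math.*, vol. 54, 1951.

[11] A. M. Fink, "Equilibrium in a stochastic n-person game," *J. Sci. Hiroshima Univ. Ser. A-I*, vol. 28, 1964.

[12] J.-P. Décamps, F. Gensbittel and T. Mariotti, "Mixed Markov-perfect equilibria in the continuous-time war of attrition," arXiv:2407.04878, 2024.

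## Appendix A: Proof of Lemma 1

The function $a\mapsto\mathbb E[(R-a)^+]$ is continuous, falls from $\infty$ to $0$, and is strictly decreasing while positive. So $\alpha$ exists and is unique, and $\mathbb P(R>\alpha)>0$.

Let $X_1,X_2,\dots$ be the rewards offered to the forwarder. Let $K$ be the index of the relay it obtains, with or without a competitor. The event $\{K\ge k\}$ is independent of $X_k$ and of the $k$-th interarrival time. The expected delay is therefore $\tau\,\mathbb E K$. If this is infinite, so is the cost, since rewards are bounded above. Otherwise,

$$
\tau\,\mathbb EK=\eta\,\mathbb E\sum_{k=1}^{K}(X_k-\alpha)^+\ \ge\ \eta\,\mathbb E[X_K-\alpha].
$$

Hence the cost $\tau\,\mathbb EK-\eta\,\mathbb EX_K$ is at least $-\eta\alpha$. Equality holds for a lone forwarder that takes the first $X_k\ge\alpha$, so $D=-\eta\alpha\le C$. This rule is also optimal after any observed reward $r$, because it attains $\min\{-\eta r,D\}$. ∎

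## Appendix B: Proof of Theorem 2

We use Brouwer's theorem: a continuous map of a nonempty compact convex subset of $\mathbb R^m$ into itself has a fixed point.

***Construction:*** Let lone forwarders follow Lemma 1. Describe the rest of a policy pair by its stopping probabilities $\sigma_\rho(r,\ell)\in[0,1]$. Let $\Sigma$ be the box of such arrays with $\sigma_\rho(r,\ell)=1$ for $r>\alpha^{(\rho)}$ and $\sigma_\rho(r,\ell)=0$ for $r=-\infty$.

Fix a forwarder. Let $B$ be the probability that both continue at the next relay, and put

$$
A=\tau+\mathbb E\big[-\eta R\,\mathbf 1\{\text{it gets that relay}\}+D\,\mathbf 1\{\text{its opponent does}\}\big].
$$

On $\Sigma$, both $A$ and $B$ are polynomials in $\sigma$. Also $B<1$, since each forwarder stops with positive probability. Summing over successive relays gives $C=A/(1-B)$, which is finite and continuous in $\sigma$.

Let $y$ be the opponent's stopping probability at $\ell$. By (1), stopping is strictly better above, and strictly worse below, the reward level

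$$
\theta_\rho(\ell)=-\frac{(1-y)\,C+y\,\nu D}{\eta\,(1-y+y\nu)} .
$$

This level is continuous in $\sigma$, and it is at most $\alpha^{(\rho)}$ by Lemma 1. Consequently

$$
\sigma_\rho(r,\ell)\ \longmapsto\ \min\Big\{1,\ \max\big\{0,\ \sigma_\rho(r,\ell)+r-\theta_\rho(\ell)\big\}\Big\}
$$

is a continuous map of $\Sigma$ into itself. At a fixed point, $\sigma_\rho(r,\ell)$ is $1$ for $r>\theta_\rho(\ell)$ and $0$ for $r<\theta_\rho(\ell)$. So $\sigma$ has the stated form, and each forwarder attains $\min\{C_{\mathsf s},C_{\mathsf c}\}$ at every observation made while both are present.

***Verification:*** Suppose one forwarder deviates. We may assume that it still acts optimally when alone, since this cannot raise its cost. Denote its new quantities by $A',B',C'$. We have $B'<1$, because its opponent still stops with positive probability.

The number $A'+B'C$ is $\tau$ plus the average of the costs (1) under the new actions. The old actions minimize those costs, so

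$$
A'+B'C\ \ge\ A+BC=C.
$$

Hence $C'=A'/(1-B')\ge C$, including when $A'=\infty$. From any observation with both forwarders present, the deviator's cost is a mixture of the two costs (1) with $C'$ in place of $C$. It is therefore at least $\min\{C_{\mathsf s},C_{\mathsf c}\}$, which is its cost under $\sigma$. ∎
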